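# Adaptive Randomized Coordinate Descent: A Short Convergence Proof for the Least-Squares and Lasso Criteria

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive randomized coordinate descent (ARCD) solves a growing least-squares (LS) problem by updating a few random coordinates after each sample. Onose and Dumitrescu showed that it converges in average when there is no forgetting, the data are stationary with nonsingular covariance, the coordinate probabilities are bounded away from zero and the lasso penalties, if present, grow sublinearly. We give a short proof of mean-square convergence under these assumptions, the growth of random penalties being measured in mean square. The proof covers the LS and lasso criteria together, with one identity, two inequalities and no auxiliary lemma. A few more lines show that the penalties of their lasso algorithm ARCD-L satisfy the growth condition automatically, so for that algorithm the condition can be removed.**

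***Index Terms*—adaptive algorithms, coordinate descent, randomization, lasso, mean-square convergence**

## I. Introduction

Coordinate descent (CD) is among the oldest methods for minimizing a quadratic function. Its analysis is especially easy when the coordinates are drawn at random. As shown by Leventhal and Lewis [1], a step on a fixed positive definite problem removes in average at least a fixed fraction of the error.

Adaptive filtering makes the picture less clear. The least-squares (LS) criterion changes with every sample, and so does its minimizer. If a lasso penalty is added to promote sparsity, a step may even increase the LS criterion. Onose and Dumitrescu [2] introduced adaptive randomized coordinate descent (ARCD) for this setting. Their Theorems 1 and 2 state that it converges in average, for the LS and lasso criteria respectively. They assume no forgetting, stationary data with nonsingular covariance, probabilities bounded away from zero and penalties that grow sublinearly in time.

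In this paper we give a single short proof of both theorems. We measure the error only with the *limit* criterion, and we use only two properties of a step: it changes one coordinate, and afterwards the corresponding normal equation holds up to the penalty. This leads at once to a scalar recursion with constant coefficients.

Under the above assumptions we obtain convergence in mean square. For random penalties, we understand sublinear growth also in mean square. This is no restriction for ARCD-L, the lasso algorithm of [2], since we prove that for its penalties the growth condition follows from the other assumptions.

Related problems have been treated with a variety of tools. Deterministic online lasso algorithms were studied in [3], [4]; tracking bounds for randomized CD on time-varying objectives were given in [5] and regret bounds in [6]; mean-square convergence of random block iterations with errors was the subject of [7]. Nearest to our argument, besides [2], are the analyses of inexact randomized methods in [8], [9]. Section IV details what we owe to them.

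Section II states the problem. Section III describes the algorithm, with the key property of a step in III-B and the theorems in III-D. Section IV compares our argument with earlier ones. The complete proofs are in the Appendix.

## II. Problem formulation

At each time $t=1,2,\ldots$ we receive an input $\boldsymbol{\alpha}^{(t)}\in\mathbb{R}^N$ and an output $\beta^{(t)}\in\mathbb{R}$. As in the convergence analysis of [2], the forgetting factor is equal to 1 throughout. So, the rows of the matrix $\boldsymbol{A}^{(t)}$ are the first $t$ inputs and the vector $\boldsymbol{b}^{(t)}$ holds the first $t$ outputs. The LS criterion is

$$J^{(t)}(\boldsymbol{x})=\tfrac12\|\boldsymbol{b}^{(t)}-\boldsymbol{A}^{(t)}\boldsymbol{x}\|^2 \tag{1}$$

and the weighted lasso criterion, with penalties $\gamma_i^{(t)}\ge0$, is

$$J^{(t)}(\boldsymbol{x})+\sum_{i=0}^{N-1}\gamma_i^{(t)}|x_i|. \tag{2}$$

The algorithm stores the products

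$$\boldsymbol{\Phi}^{(t)}=\boldsymbol{A}^{(t)T}\boldsymbol{A}^{(t)},\qquad \boldsymbol{\psi}^{(t)}=\boldsymbol{A}^{(t)T}\boldsymbol{b}^{(t)}. \tag{3}$$

The stationarity assumption is

$$\boldsymbol{\Phi}^{(t)}/t\to\boldsymbol{\Phi},\qquad \boldsymbol{\psi}^{(t)}/t\to\boldsymbol{\psi},\qquad \boldsymbol{\Phi}\ \text{nonsingular}. \tag{4}$$

Being a nonsingular limit of positive semidefinite matrices, $\boldsymbol{\Phi}$ is positive definite. The vector to be estimated is $\boldsymbol{x}^*=\boldsymbol{\Phi}^{-1}\boldsymbol{\psi}$, which need not be sparse. The entries of $\boldsymbol{\Phi}^{(t)}$ and $\boldsymbol{\Phi}$ are denoted $\phi_{ij}^{(t)}$ and $\phi_{ij}$.

The expectation $E\{\cdot\}$ is over the choices of coordinates, as in [2]. If the data are random, the results apply to every realization that satisfies (4).

## III. ARCD algorithm

### A. Principle form

ARCD starts from $\boldsymbol{x}^{(0,1)}=\boldsymbol{0}$. At time $t$ it makes $R\ge1$ CD steps, which produce $\boldsymbol{x}^{(1,t)},\ldots,\boldsymbol{x}^{(R,t)}$, and then sets $\boldsymbol{x}^{(0,t+1)}=\boldsymbol{x}^{(R,t)}$. Given all previous draws, each of these steps selects coordinate $i$ with probability $\pi_i^{(t-1)}$.

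The probabilities and penalties used at time $t$ may be any functions of the data and of the coordinates selected at earlier times. Since there are finitely many possible draws up to a given time, all expectations below are finite sums.

### B. Optimal CD step

A step on coordinate $i$ takes the current vector $\boldsymbol{x}$ to the vector $\boldsymbol{x}^+$ that minimizes (2) along that coordinate. The only modified element is

$$x_i^+=\operatorname{sgn}(\rho)\,\frac{\max(|\rho|-\gamma_i^{(t)},0)}{\phi_{ii}^{(t)}},\qquad \rho=\psi_i^{(t)}-\sum_{j\ne i}\phi_{ij}^{(t)}x_j. \tag{5}$$

The LS step is the case $\gamma_i^{(t)}=0$. By (5), $\phi_{ii}^{(t)}x_i^+$ differs from $\rho$ by at most $\gamma_i^{(t)}$, that is,

$$\big|(\boldsymbol{\Phi}^{(t)}\boldsymbol{x}^+-\boldsymbol{\psi}^{(t)})_i\big|\le\gamma_i^{(t)}. \tag{6}$$

If $\phi_{ii}^{(t)}=0$, which is possible at small $t$, we skip the update. The $i$-th column of $\boldsymbol{A}^{(t)}$ is then zero, so (6) still holds.

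### C. Penalties of ARCD-L

This subsection is needed only for Theorem 3. ARCD-L [2, Algorithm 2] starts with zero penalties. At the end of time $t$ it prepares, for the coordinates to be used next, the values

$$\gamma_i^{(t+1)}=w_i^{(t)}\max_j\Big\{\big(\phi_{jj}^{(t)}\big)^c\,|x_j^{(R,t)}|+\kappa\,\hat\sigma_j^{(t)}\Big\}. \tag{7}$$

Here $0\le c<1$ and $\kappa\ge0$ are constants and the weights $w_i^{(t)}$ lie in $[0,1]$, see [2, (26)–(29)]. Without forgetting, the variance estimates [2, (21), (22)] reduce to

$$\big(\hat\sigma_j^{(t)}\big)^2=\min\Big\{\big(\hat\sigma_j^{(t-1)}\big)^2+\hat\sigma^2\big(\alpha_j^{(t)}\big)^2,\ \tilde\sigma^2\Big\},$$

where $\hat\sigma$ is a constant and the cap $\tilde\sigma$ may be infinite. Hence

$$\big(\hat\sigma_j^{(t)}\big)^2\le\big(\hat\sigma_j^{(0)}\big)^2+\hat\sigma^2\phi_{jj}^{(t)}. \tag{8}$$

### D. Convergence

Like [2], we assume that there is a constant $\check\pi$ such that

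$$\pi_i^{(t)}\ge\check\pi>0\quad\text{for all } i \text{ and } t. \tag{9}$$

We say that the algorithm converges in mean square to $\boldsymbol{x}^*$ if

$$\lim_{t\to\infty}E\big\{\|\boldsymbol{x}^{(k,t)}-\boldsymbol{x}^*\|^2\big\}=0,\qquad k=0:R. \tag{10}$$

*Theorem 1:* If (4) and (9) hold, then ARCD for the LS criterion (1) converges in mean square to $\boldsymbol{x}^*$. ■

*Theorem 2:* If (4) and (9) hold and

$$E\big\{(\gamma_i^{(t)}/t)^2\big\}\to0\quad\text{for all } i, \tag{11}$$

then ARCD for the lasso criterion (2) converges in mean square to $\boldsymbol{x}^*$. ■

For deterministic penalties, (11) is exactly the hypothesis $\gamma_i^{(t)}/t\to0$ of [2, Theorem 2]. The penalties (7) are random, however, and [2] does not specify the sense of the limit. The next result gives the conclusion for ARCD-L whichever sense is intended.

*Theorem 3:* If (4) and (9) hold, then the penalties (7) satisfy (11). Hence ARCD-L converges in mean square to $\boldsymbol{x}^*$. ■

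We note that (10) implies the convergence in average considered in [2]. Up to an additive term that does not depend on $\boldsymbol{x}$, the normalized criterion $J^{(t)}/t$ is

$$\bar J^{(t)}(\boldsymbol{x})=\tfrac12\boldsymbol{x}^T(\boldsymbol{\Phi}^{(t)}/t)\boldsymbol{x}-\boldsymbol{x}^T\boldsymbol{\psi}^{(t)}/t.$$

Its coefficients converge by (4), and the first two moments of $\boldsymbol{x}^{(k,t)}$ tend to $\boldsymbol{x}^*$ and $\boldsymbol{x}^*\boldsymbol{x}^{*T}$ by (10). So, $E\{\bar J^{(t)}(\boldsymbol{x}^{(k,t)})\}$ tends to the minimum of the limit criterion. Also, the minimizer of (1) tends to $\boldsymbol{x}^*$ by (4), and thus can replace $\boldsymbol{x}^*$ in (10).

The proof also shows the role of $R$. Denote

$$\mu=\check\pi\,\frac{\sigma_{\min}(\boldsymbol{\Phi})}{\max_j\phi_{jj}}\in(0,1]. \tag{12}$$

By (18) below, the transient term of the error bound eventually shrinks by a factor $q^R$ per time instant, with $q$ as close as desired to $1-\mu$. Nothing is lost with respect to the factor in [2, (53)], whose limit has the trace of $\boldsymbol{\Phi}$ in place of $\max_j\phi_{jj}$.

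## IV. Comparisons with other proofs

*The original proof.* The argument of [2] has four parts:

- a lemma on scalar recursions with vanishing input;
- a proposition on the average progress towards the LS minimizer at time $t$;
- a decomposition accounting for the change of the criterion and of its minimum with $t$;
- a separate estimate of the effect of soft thresholding.

The third part relies on $E\{|\bar J^{(t+1)}(\boldsymbol{x}^{(R,t)})-\bar J^{(t)}(\boldsymbol{x}^{(R,t)})|\}\to0$. This calls for control of the second moments of the iterates, which is not provided there.

In our proof, the minimizer at time $t$ and the change of the criterion never appear. The data error and the thresholding are handled by one triangle inequality. The size of the iterate is absorbed in the left side of the recursion, so Theorems 1 and 2 need no preliminary moment bound. The recursion has constant coefficients and needs no lemma.

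*General results.* The tracking theorem of [5] follows a plan similar to that of [2]. It assumes uniform sampling, iterates confined to a ball and a uniform bound on the change of the objective. One may instead view ARCD as inexact CD for the limit criterion. However, [8] requires fixed probabilities and steps that never increase the objective, and [9] requires a fixed sampling distribution. ARCD has none of these properties in general. To follow that route, one has to write (5) as an exact step plus an error, estimate the error, and redo the convergence analysis for adaptive probabilities. We need no comparison with an exact step, because (6) gives the required bound directly at the new iterate.

*Borrowed ideas.* Inequality (15) is the basic estimate of [1], used with a lower bound on the probabilities in [2]. Identity (14) amounts to completing a square. It underlies [2, (9), (55)], for the criterion at time $t$, and is akin to the orthogonality of errors exploited in [9]. Error bounds with a relative and an absolute part, and the shift of a recursion by its fixed point, appear in [8]. The simplification comes from applying the identity to the limit criterion and combining it with (6).

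## V. Conclusions

We have proved the convergence theorems of [2] with one elementary argument for both criteria. With no forgetting, stationary data with nonsingular covariance and probabilities bounded away from zero, ARCD converges in mean square whenever its penalties are $o(t)$ in mean square. Under the same assumptions, the penalties of ARCD-L always have this property. Like those of [2], our theorems do not cover the greedy algorithm ARCD-G, whose steps need not satisfy (6).

## Appendix A
## Proofs of convergence

Denote $\Gamma^{(t)}=\max_j\gamma_j^{(t)}/t$ and

$$V(\boldsymbol{x})=(\boldsymbol{x}-\boldsymbol{x}^*)^T\boldsymbol{\Phi}(\boldsymbol{x}-\boldsymbol{x}^*),\qquad D_i(\boldsymbol{x})=\frac{(\boldsymbol{\Phi}\boldsymbol{x}-\boldsymbol{\psi})_i^2}{\phi_{ii}}. \tag{13}$$

We have $V(\boldsymbol{x})\ge\sigma_{\min}(\boldsymbol{\Phi})\|\boldsymbol{x}-\boldsymbol{x}^*\|^2$. So, (10) follows if $v^{(k,t)}\triangleq E\{V(\boldsymbol{x}^{(k,t)})\}\to0$. Also, $\|\boldsymbol{x}\|^2$ is at most a constant times $1+V(\boldsymbol{x})$. The symbols $o(\cdot)$ and $O(\cdot)$ stand for deterministic sequences in $t$ that do not depend on $k$.

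*Proof of Theorems 1 and 2.* Theorem 1 is the case of Theorem 2 with zero penalties. Consider a step at time $t$, from $\boldsymbol{x}$ to $\boldsymbol{x}^+$, on the random coordinate $i$. Put $v=E\{V(\boldsymbol{x})\}$ and $v^+=E\{V(\boldsymbol{x}^+)\}$.

The functions $V$ and $D_i$ have the same derivative with respect to $x_i$, namely $2(\boldsymbol{\Phi}\boldsymbol{x}-\boldsymbol{\psi})_i$. Since the step changes only $x_i$,

$$V(\boldsymbol{x}^+)-D_i(\boldsymbol{x}^+)=V(\boldsymbol{x})-D_i(\boldsymbol{x}). \tag{14}$$

Before the step, $D_i$ is large in average. Conditioning on the previous draws, which determine $\boldsymbol{x}$, and using (9) and (12), we get

$$E\{D_i(\boldsymbol{x})\}\ge\frac{\check\pi}{\max_j\phi_{jj}}\,E\big\{\|\boldsymbol{\Phi}(\boldsymbol{x}-\boldsymbol{x}^*)\|^2\big\}\ge\mu v. \tag{15}$$

After the step, $D_i$ is small. Indeed, (6) and the triangle inequality give

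$$|(\boldsymbol{\Phi}\boldsymbol{x}^+-\boldsymbol{\psi})_i|\le\|\boldsymbol{\Phi}-\boldsymbol{\Phi}^{(t)}/t\|\,\|\boldsymbol{x}^+\|+\|\boldsymbol{\psi}-\boldsymbol{\psi}^{(t)}/t\|+\Gamma^{(t)}.$$

Squaring, averaging and using (4), we obtain, with $C=3/\min_j\phi_{jj}$,

$$E\{D_i(\boldsymbol{x}^+)\}\le o(1)(1+v^+)+C\,E\{(\Gamma^{(t)})^2\}. \tag{16}$$

Inserting (15) and (16) in the average of (14) yields

$$v^+\le(1-\mu)v+o(1)(1+v^+)+C\,E\{(\Gamma^{(t)})^2\}. \tag{17}$$

By (11), the last term tends to zero. So, given $0<\epsilon<\mu$, all steps from some time $t_0$ on satisfy $(1-\epsilon)v^+\le(1-\mu)v+\epsilon$. Equivalently,

$$v^+-\delta\le q\,(v-\delta),\qquad q=\frac{1-\mu}{1-\epsilon}\in[0,1),\qquad \delta=\frac{\epsilon}{\mu-\epsilon}. \tag{18}$$

Iterating over consecutive steps gives $\limsup_{t\to\infty}v^{(k,t)}\le\delta$ for each $k$. Letting $\epsilon\to0$ ends the proof. ■

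Relation (17) was derived without (11), so we can also use it to verify (11) for ARCD-L.

*Proof of Theorem 3.* Put $M^{(t)}=\max(1,v^{(0,t)})$. Since $\phi_{jj}^{(t)}=O(t)$, relations (7) and (8) give $\Gamma^{(t)}\le O(t^{c-1})\|\boldsymbol{x}^{(0,t)}\|+O(t^{-1/2})$. As $c<1$, it follows that

$$E\{(\Gamma^{(t)})^2\}\le o(1)\,M^{(t)}. \tag{19}$$

By (17), for all sufficiently large $t$, each step at time $t$ satisfies

$$(1-\mu/2)\,v^+\le(1-\mu)\,v+(\mu/2)\,M^{(t)}.$$

Hence $v\le M^{(t)}$ implies $v^+\le M^{(t)}$. Applying this to the $R$ steps in turn, we get $M^{(t+1)}\le M^{(t)}$ for all large $t$. So, $M^{(t)}$ is bounded and (19) gives (11). Convergence follows from Theorem 2. ■
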